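\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
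\newcommand{\unu}{\underline{\nu}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{argmin}

\title{Inherent Exploration of Policy Mirror Descent Has Sharp Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Lan showed that policy mirror descent (PMD) with a small constant stepsize keeps the probability of every optimal action away from zero. Their truncated on-policy Monte Carlo (TOMC) operator uses this property to ignore all actions whose probability is below a threshold. We determine how far the property extends. First, the supremum of the guaranteed probability, over all mirror maps and all non-summable stepsizes, is exactly $\min\{1/|\cA|,\,(1-\gamma)/(\gamma(|\cA|-1))\}$. Second, the property has a phase transition in the growth of the stepsizes. For the Kullback--Leibler (KL) and Tsallis divergences, the stepsizes $\eta_0\rho^t$ retain it for every $\eta_0$ if and only if $\rho\le 1/\gamma$. For $\rho\ge1/\gamma^2$ it fails for every mirror map and every $\eta_0$. Both obstructions persist under sampling, for arbitrary batch sizes. In particular, above the transition and with $\eta_0$ large, KL-based PMD with TOMC either never finds an $\epsilon$-optimal policy or draws $\exp(\epsilon^{-\Omega(1)})$ samples. Finally, we give a divergence for which TOMC works within constant factors of both limits. It retains an $\tilde{\cO}(1/\epsilon^2)$ sample complexity, now linear in $|\cA|$, with $\cO(\log(1/\epsilon))$ policy updates in place of $\tilde{\cO}(1/\epsilon^2)$. It also takes each suboptimal action only $\mathrm{polylog}(1/\epsilon)$ times.
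\end{abstract}

\section{Introduction}

Let $(\cS,\cA,\cP,c,\gamma)$ be a Markov decision process (MDP) with a finite state space $\cS$, actions $\cA=\{1,\dots,A\}$ where $A\ge2$, transition kernel $\cP$, costs $c(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. A stationary policy $\pi$ assigns to each state a point $\pi(\cdot|s)$ of the simplex $\Delta_\cA$, and generates a sequence of state-action pairs $Z_0,Z_1,\dots$. Its Q-function and value function are
\[
\textstyle Q^\pi(s,a)=\EE\big[\sum_{i\ge0}\gamma^ic(Z_i)\,\big|\,Z_0=(s,a)\big],\qquad V^\pi(s)=\inner{Q^\pi(s,\cdot)}{\pi(\cdot|s)}.
\]
Write $Q^*$ and $V^*$ for their minima over policies. The gap of an action is $\Delta(s,a)=Q^*(s,a)-V^*(s)$, and the action is optimal if its gap is zero. A policy is $\epsilon$-optimal if $V^\pi(s)-V^*(s)\le\epsilon$ at every state. We denote the effective horizon by $H=1/(1-\gamma)$.

An on-policy method estimates $Q^\pi$ from trajectories of $\pi$ itself. It learns little about actions that $\pi$ seldom takes, and convergence forces every suboptimal action to become such an action. Three lines of work bear on this difficulty.

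The first adds exploration by hand, by mixing the policy with the uniform distribution \cite{KDRM} or by perturbing it during evaluation \cite{LWL}.

The second relies on the optimizer. Hu, Ji and Telgarsky \cite{HJT} showed that an actor-critic method stays in a Kullback--Leibler (KL) ball around the maximum-entropy optimal policy. Li and Lan \cite{LL} proved, for a general class of Bregman divergences, that stochastic policy mirror descent (SPMD, \cite{Lan}) with high probability keeps every optimal action above a level $\tau>0$. Their truncated on-policy Monte Carlo (TOMC) operator therefore skips the actions below $\tau$, and uses trajectories of length proportional to $1/\tau$. The level depends strongly on the divergence. It is exponentially small in $H$ for KL and polynomially small for the Tsallis divergence. The latter gives $\tilde{\cO}(A^{5/2}H^8/\epsilon^2)$ samples, up to factors that measure exploration of the states. Ju and Lan \cite{JuL} tuned the Tsallis method to $\gamma$ and obtained $\tilde{\cO}(A^{2-1/(2+\log_2H)}H^5/\epsilon^2)$, again up to such factors. Their guarantee is for the last iterate, under a weaker assumption on the states. Both \cite{LL} and \cite{JuL} use a small constant stepsize and about $1/\epsilon^2$ policy updates.

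The third concerns increasing stepsizes, which reduce the number of updates to $\cO(\log(1/\epsilon))$ \cite{Lan,Xiao,JPR}. These analyses ask the stepsizes to grow \emph{at least} like $\gamma^{-t}$. When the critic is accurate on every action, faster growth does no harm; see \cite{AE} for a recent account in the average-cost setting. Jia and Lan \cite{JiL} combine linear convergence with a bounded divergence to the optimal policy, for a value-based method that has a model or a generator.

These works give sufficient conditions for inherent exploration. They leave open whether a better divergence could remove the horizon from $\tau$, and whether inherent exploration survives the stepsizes that make policy mirror descent (PMD) fast.

\vspace{0.05in}
{\bf Contributions.} We answer both questions.

First, we find the best level of inherent exploration. Over all mirror maps, separable or not, and all non-summable stepsizes, its supremum is exactly $\min\{1/A,(1-\gamma)/(\gamma(A-1))\}$ (Theorem~\ref{thm:level}).

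Second, we show that $\gamma^{-t}$, the slowest growth allowed by the standard analyses of linear convergence, is the fastest geometric growth at which PMD explores for every initial stepsize (Theorem~\ref{thm:growth}). The negative part holds for every mirror map and covers irregular schedules. The positive part includes the critical rate itself, where the usual contraction argument gives no bound.

Third, we transfer both obstructions to SPMD with the sampled TOMC operator on ergodic MDPs. A threshold above a constant multiple of $\log A/(\gamma AH)$ leaves every iterate $1/2$-suboptimal with probability at least $9/10$, even with adaptive stepsizes and batch sizes (Theorem~\ref{thm:threshold}). Supercritical stepsizes make the KL method exponentially expensive in a power of $1/\epsilon$, whatever the threshold (Theorem~\ref{thm:super}).

Fourth, we show that one method reaches both limits up to constant factors (Theorem~\ref{thm:upper}). Under the mixing assumption of \cite{LL}, its last iterate is $\epsilon$-optimal after $\cO(H\log(H\log(2A)/\epsilon))$ updates and $\tilde{\cO}(AH^5/\epsilon^2)$ samples, up to the same state-exploration factor as in \cite{LL}. It stops taking an action of gap $\Delta$ after $\tilde{\cO}(AH^5/\Delta^2)$ samples. This quantifies the avoidance of high-risk actions that motivates \cite{LL}.

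\subsection{Notation and Terminology}

We write $\cZ=\cS\times\cA$ and $\beta=(1-\gamma)/\gamma$, so that $1+\beta=1/\gamma$. The vectors $\be_a$, $\one$ and $\bar p=\one/A$ are the unit, all-ones and uniform vectors in $\RR^A$. An unmarked norm is the maximum norm, and inequalities between vectors are coordinatewise. For stepsizes $\eta_t>0$ and policies $\pi_t$, set
\[
\textstyle \Lambda_k=\sum_{t<k}\eta_t,\qquad E_t=V^{\pi_t}-V^*,\qquad U_k=\sum_{t<k}\eta_tE_t,\qquad L_k=\sum_{t<k}\eta_tE_{t+1}.
\]
The Bregman divergence of a function $w$ is $D(q,p)=w(q)-w(p)-\inner{\nabla w(p)}{q-p}$. The notation $\tilde{\cO}$ hides logarithms of the problem parameters, the accuracy and the confidence.

\section{Policy Mirror Descent and Truncated Evaluation}

SPMD starts from the uniform policy $\pi_0$. Given an estimate $\hat Q_t$ of $Q^{\pi_t}$, it sets
\begin{equation}\label{eq:update}
\pi_{t+1}(\cdot|s)=\argmin_{q\in\Delta_\cA}\ \eta_t\inner{\hat Q_t(s,\cdot)}{q}+D(q,\pi_t(\cdot|s)),\qquad s\in\cS.
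\end{equation}
We call the method exact PMD when $\hat Q_t=Q^{\pi_t}$.

\vspace{0.05in}
{\bf Mirror maps.} A \emph{mirror map} is a lower semicontinuous convex function $w:\Delta_\cA\to\RR\cup\{+\infty\}$ that is finite, differentiable and strictly convex on the relative interior. As in \cite{LL}, updates must stay in the relative interior. That is, for each $G\in\RR^A$ we require that
\[
\Psi(G)=\min_{q\in\Delta_\cA}\ \inner Gq+D(q,\bar p)
\]
be attained only there. We denote the unique minimizer by $p(G)$. The function $\Psi$ is concave, nondecreasing and continuously differentiable, with $\nabla\Psi(G)=p(G)$. Moreover $\Psi(0)=0$, $\Psi(G)\ge\min_aG_a$, and $p(G)$ is unchanged when a multiple of $\one$ is added to $G$. The optimality condition gives
\begin{equation}\label{eq:identity}
\inner Gq+D(q,\bar p)=\Psi(G)+D(q,p(G)),\qquad q\in\Delta_\cA.
\end{equation}
Hence \eqref{eq:update} can be written as
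\[
\textstyle\pi_t(\cdot|s)=p(G_t(s,\cdot)),\qquad G_t(s,a)=\sum_{i<t}\eta_i\big(\hat Q_i(s,a)-V^*(s)\big).
\]
Taking $q=p(G+g)$ in \eqref{eq:identity} yields
\begin{equation}\label{eq:step}
\Psi(G+g)-\Psi(G)=\inner g{p(G+g)}+D(p(G+g),p(G)).
\end{equation}
By \eqref{eq:step} and concavity, any vectors $g_t$, with $G_t=\sum_{i<t}g_i$ and $p_t=p(G_t)$, satisfy
\begin{equation}\label{eq:sandwich}
\textstyle\sum_{t<k}\inner{g_t}{p_{t+1}}\le\Psi(G_k)\le\sum_{t<k}\inner{g_t}{p_t}.
\end{equation}

We measure a mirror map by the function
\[
\sigma(y)=p(y\be_1)_1,\qquad y\in\RR,
\]
which is the probability of action $1$ when it trails all other actions by $y$. It is continuous and nonincreasing, with $\sigma(0)=1/A$. Comparing the minimizer with fixed interior points shows that $\sigma(-\infty)=1$ and $\sigma(+\infty)=0$.

A mirror map is \emph{separable} if $w(q)=\sum_ah(q_a)$, where $h$ is strictly convex and continuously differentiable on $(0,1]$, $h'(0+)=-\infty$ and $h(0)=h(0+)$. In that case $G_a+h'(p(G)_a)$ does not depend on $a$. We put
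\[
R=D(\be_1,\bar p)=h(1)+(A-1)h(0)-Ah(1/A)\in(0,\infty],
\]
so that $\Psi(G)\le\min_aG_a+R$. The KL divergence has $h(x)=x\log x$, and the Tsallis divergences have $h(x)=-x^{\theta}$ with $\theta\in(0,1)$.

\begin{lemma}\label{lem:sep}
Let $w$ be separable and $p=p(G)$. Then $\sigma$ is the inverse of the strictly decreasing function $\zeta(x)=h'(\frac{1-x}{A-1})-h'(x)$ on $(0,1)$, and the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item If $G_a-G_b\le y$ for all $b\ne a$, then $p_a\ge\sigma(y)$.
\item If $G_a-G_b\ge y$ for all $b\ne a$, then $p_a\le\sigma(y)$.
\item If $g_a=\max_bg_b$, then $p(G+g)_a\le p_a$.
\item $\int_0^\infty(1-\sigma(-y))\,dy=R$, and $\sigma(y)\le R/y$ for $y>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $G_a-G_b=h'(p_b)-h'(p_a)$, which for $G=y\be_1$ gives $\zeta(\sigma(y))=y$. Some $b\ne a$ has $p_b\ge\frac{1-p_a}{A-1}$, and for it $\zeta(p_a)\le G_a-G_b$. This proves (a). Part (b) follows in the same way from an action with $p_b\le\frac{1-p_a}{A-1}$.

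For (c), let $p'=p(G+g)$. For every $b$ we have $h'(p'_b)-h'(p_b)=h'(p'_a)-h'(p_a)+g_a-g_b$. If $p'_a>p_a$, every coordinate would increase, which is impossible.

For (d), the function $\Psi(y(\one-\be_1))$ has derivative $1-\sigma(-y)$. It lies between $D(p(-y\be_1),\bar p)$ and $R$ for $y\ge0$, and so tends to $R$. By (a), $1-\sigma(-y)\ge\sigma(y)$ for $y\ge0$. Since $\sigma$ is nonincreasing, $y\sigma(y)\le R$.
\end{proof}

We use the performance difference identity \cite{KL,Lan} in the following form.

\begin{lemma}\label{lem:pd}
Suppose $\psi(s):=\inner{Q^\pi(s,\cdot)}{\pi'(\cdot|s)-\pi(\cdot|s)}\le\xi$ for all $s$, where $\xi\ge0$. Then $V^{\pi'}(s)\le V^\pi(s)+H\xi$ and $V^{\pi'}(s)\le\inner{Q^\pi(s,\cdot)}{\pi'(\cdot|s)}+H\xi$ for all $s$.
\end{lemma}

\begin{proof}
Let $P_{\pi'}$ be the state transition matrix of $\pi'$. The Bellman equations give $V^{\pi'}-V^\pi=\psi+\gamma P_{\pi'}(V^{\pi'}-V^\pi)$. Hence $V^{\pi'}-V^\pi=\sum_{i\ge0}(\gamma P_{\pi'})^i\psi\le\psi+\gamma H\xi$.
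\end{proof}

\vspace{0.05in}
{\bf The TOMC operator.} At iteration $t$, the operator of \cite{LL} follows $\pi_t$ for $m_t$ trajectories of length $n_t$. Each starts at an arbitrary state, for instance where the previous one ended. If a trajectory first visits the pair $z$ at time $T_z$, it records
\[
\textstyle\hat W_z=\sum_{T_z\le i<n_t}\gamma^{i-T_z}c(Z_i),
\]
which is zero when there is no visit. Given a threshold $\tau\ge0$, the pair $z=(s,a)$ is \emph{truncated} if $\pi_t(a|s)<\tau$, and then $\hat Q_t(z)=H$. Otherwise $\hat Q_t(z)$ is the average of $\hat W_z$ over the trajectories. For a separable map, Lemma~\ref{lem:sep}(c) shows that \emph{truncation is permanent}: the probability of a truncated action never increases again.

For the analysis, extend each trajectory by an independent imaginary continuation, and let $W_z=\sum_{i\ge T_z}\gamma^{i-T_z}c(Z_i)$. For an irreducible chain, $\EE W_z=Q^{\pi_t}(z)$ and $0\le\hat W_z\le W_z$. We call the trajectories \emph{$\varsigma$-sufficient} if $\EE[W_z-\hat W_z]\le\varsigma$ at every iteration, for every untruncated pair and every starting state. This is the bias bound on which the analysis of TOMC rests. Li and Lan ensure it by taking $n_t$ of order at least $1/(\unu\tau)$, where $\unu$ is the constant in the following assumption.

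\begin{assumption}\label{ass:mix}
There are $\unu>0$ and an integer $\tmix\ge1$ such that each generated policy $\pi$ has a stationary distribution $\nu^\pi\ge\unu$, with $\norm{P_\pi^{\tmix}(s,\cdot)-\nu^\pi}_1\le\unu/2$ for all $s$.
\end{assumption}

This follows from Assumption 3.1 of \cite{LL}, with $\tmix$ as defined there.

\vspace{0.05in}
{\bf Exploration level.} We quantify inherent exploration as follows.

\begin{definition}
Fix $A$, $\gamma$, a mirror map and a sequence of stepsizes. The \emph{exploration level} $\tau^*$ is the infimum of $\pi_t(a|s)$ under exact PMD, over all finite MDPs, all $t$ and $s$, and all actions $a$ optimal at $s$. The method \emph{inherently explores} if $\tau^*>0$.
\end{definition}

The infimum is unchanged if we admit only MDPs with positive transition probabilities and a unique optimal policy. Indeed, $\pi_t$ is continuous in $(c,\cP)$. Replacing $c$ by $(1-\xi)c+\xi\mathbf 1_{\{a\ne\pi^*(s)\}}$ makes any given deterministic optimal policy $\pi^*$ the unique one, and it remains so under small changes of $\cP$.

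The analogous infimum governs the rate of softmax policy gradient \cite{MXSS}. It is exponentially small in the construction of \cite{LWCC}, where slow progress at one state misleads the states before it. Our examples use the same mechanism. Our chains also have the shape of the one in \cite{JPR}, which bounds the convergence rate of PMD from an adversarial initial policy. Here the initial policy is uniform, so the algorithm itself must create the small probabilities.

\section{The Best Level of Inherent Exploration}

We begin with a sufficient condition for inherent exploration. For constant stepsizes it is a deterministic counterpart of the divergence bounds in \cite{HJT,LL}.

\begin{lemma}\label{lem:upper}
Let $w$ be separable with $R<\infty$. Under exact PMD, every optimal action satisfies
\begin{equation}\label{eq:floor}
G_k(s,a)\le\gamma\norm{U_k}\qquad\text{and}\qquad\pi_k(a|s)\ge\sigma(\gamma\norm{U_k}).
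\end{equation}
If $\eta_t\le\bar\eta+r\Lambda_t$ for all $t$, where $0\le r<\beta$, then $\tau^*\ge\sigma\big(\frac{\bar\eta H+(1+r)R}{\beta-r}\big)$.
\end{lemma}

\begin{proof}
We have $G_k(s,a)=\Lambda_k\Delta(s,a)+\gamma\sum_{s'}\cP(s'|s,a)U_k(s')\ge0$. Together with Lemma~\ref{lem:sep}(a), this gives \eqref{eq:floor}.

Comparing the minimizer in \eqref{eq:update} with $q=\pi_t(\cdot|s)$ shows that Lemma~\ref{lem:pd} applies with $\xi=0$. Hence $E_{t+1}\le E_t$, and by \eqref{eq:sandwich}, $L_k(s)\le\Psi(G_k(s,\cdot))\le\gamma\norm{U_k}+R$. Next,
\[
U_k-L_k=\sum_{t<k}\eta_t(E_t-E_{t+1})\le\bar\eta H+r\sum_{t<k}\Lambda_t(E_t-E_{t+1})=\bar\eta H+r\sum_{i<k}\eta_i(E_{i+1}-E_k)\le\bar\eta H+rL_k.
\]
Thus $\norm{U_k}\le\bar\eta H+(1+r)(\gamma\norm{U_k}+R)$. The claim follows because $1-\gamma(1+r)=\gamma(\beta-r)$.
\end{proof}

One small MDP gives the bounds in the other direction.

\begin{example}\label{ex:trap}
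The states are $u,v,x,x'$, with $u$ and $v$ absorbing. At $u$, every action other than $1$ costs $1$. All other costs are zero. At $x$, action $1$ leads to $u$ and the other actions lead to $v$. At $x'$, action $1$ leads to $v$ and the other actions lead to $u$. Thus $V^*=0$, and all actions at $x$ and $x'$ are optimal.

Let $b_t=1-\pi_t(1|u)$. Under exact PMD, $b_t=1-\sigma(-\Lambda_t)$ and $\gamma V^{\pi_t}(u)=b_t/\beta$. Therefore
\begin{equation}\label{eq:trap}
\textstyle\pi_k(1|x)=\sigma(y_k),\qquad\pi_k(1|x')=\sigma(-y_k),\qquad\text{where }y_k=\beta^{-1}\sum_{t<k}\eta_tb_t.
\end{equation}
\end{example}

\begin{proposition}\label{prop:const}
Let $w$ be separable and $\sum_t\eta_t=\infty$. Then $\tau^*\le\sigma(R/\beta)$. In particular, $\tau^*=0$ if $R=\infty$. For a constant stepsize $\eta$, we also have $\tau^*\ge\sigma((R+\eta H)/\beta)$.
\end{proposition}

\begin{proof}
The sum in \eqref{eq:trap} is a left Riemann sum of the nonincreasing function $1-\sigma(-y)$. So $\lim_ky_k\ge R/\beta$ by Lemma~\ref{lem:sep}(d). The lower bound is Lemma~\ref{lem:upper} with $r=0$.
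\end{proof}

As $\eta\to0$, the level of a separable map therefore tends to $\sigma(R/\beta)$. This equals $1/(1+(A-1)A^{1/\beta})$ for KL. For the Tsallis divergence of index $1/2$ it is $\Theta(1/(AH^2))$ when $\gamma\ge1/2$. We now optimize over all mirror maps.

\begin{theorem}\label{thm:level}
The supremum of $\tau^*$, over all mirror maps and all stepsizes with $\sum_t\eta_t=\infty$, equals
\[
\tau_{\max}=\min\Big\{\frac1A,\ \frac{1-\gamma}{\gamma(A-1)}\Big\}.
\]
It is approached by separable maps with constant stepsizes.
\end{theorem}

\begin{proof}
The initial policy gives $\tau^*\le1/A$. In Example~\ref{ex:trap} we have $b_t\to0$, so there is a first index $k$ with $b_k\le\beta$. Then $y_k\ge\Lambda_k$, and
\[
1-\pi_k(1|x')=1-\sigma(-y_k)\le1-\sigma(-\Lambda_k)=b_k\le\beta.
\]
Hence one of the optimal actions $2,\dots,A$ at $x'$ has probability at most $\beta/(A-1)$.

Conversely, let $0<\tau<\tau'<\tau_{\max}$. Let $\chi$ be continuous and nonincreasing, equal to $1$ on $[0,\tau]$ and to $0$ on $[\tau',1]$. For $\lambda>0$, take $h(x)=\lambda x\log x+\int_x^1\chi$. Then $\zeta(\tau)\ge1$, so $\sigma(1)\ge\tau$. Also $R\le\lambda\log A+(A-1)\tau'$ and $(A-1)\tau'<\beta$. For small $\lambda$ and $\eta$ we obtain $R+\eta H\le\beta$, and Proposition~\ref{prop:const} gives $\tau^*\ge\tau$.
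\end{proof}

The nearly optimal maps are smoothed exact penalties for the constraint $\pi(a|s)\ge\tau$. They hold an action near probability $\tau$ until it trails by more than an optimal action can, and then let its probability fall rapidly. Section~\ref{sec:attain} uses the same design.

\section{The Critical Growth Rate of Stepsizes}\label{sec:growth}

We measure the growth of a schedule by
\[
\mathfrak g=\limsup_{t\to\infty}\ \eta_t/\Lambda_t.
\]
The schedule $\eta_t=\eta_0\rho^t$ with $\rho\ge1$ has $\mathfrak g=\rho-1$. Lemma~\ref{lem:upper} covers $\mathfrak g<\beta$. We need one further lemma for larger growth and one for the critical rate.

\subsection{A Chain that Amplifies the Weighted Gap}

In the next construction, each state is misled until its successor has been solved, and then pays for one more step. Discounting multiplies the weighted gap $U$ by $\gamma$ from one state to the next. The extra step multiplies it by nearly $1+\eta_t/\Lambda_t$.

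\begin{lemma}\label{lem:chain}
Fix a mirror map, stepsizes, integers $0=t_0<t_1<\dots<t_J$, and numbers $y_1,\dots,y_J\ge0$. Define
\begin{equation}\label{eq:rec}
M_1=\Big(1-\frac1A\Big)\eta_0,\qquad M_{j+1}=(\gamma M_j-y_j)\Big(1+(1-\sigma(y_j))\frac{\eta_{t_j}}{\Lambda_{t_j}}\Big).
\end{equation}
If $y_j<\gamma M_j$ for all $j\le J$, then $\tau^*\le\sigma(y_J)$.
\end{lemma}

\begin{proof}
Take states $s_0,\dots,s_{J+1}$, where $s_0$ is absorbing and has zero cost. At $s_j$ with $j\ge1$, action $1$ has zero cost and leads to $s_{j-1}$. Every other action costs $c_j$ and leads to $s_0$, where
\[
c_1=1,\qquad c_{j+1}=(\gamma M_j-y_j)/\Lambda_{t_j}.
\]
By \eqref{eq:rec}, $M_j\le c_j\Lambda_{t_{j-1}+1}$. Hence $0<c_{j+1}\le c_j\le1$. Action $1$ is optimal everywhere and $V^*=0$.

We show by induction on $j$ that
\begin{equation}\label{eq:chainclaim}
U_t(s_j)\ge M_j\min\{1,\Lambda_t/\Lambda_{t_{j-1}+1}\}\qquad\text{for all }t.
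\end{equation}
For $j=1$ this holds because $U_1(s_1)=M_1$ and $U_t$ is nondecreasing. Assume it for some $j\le J$, and let $t\le t_j$. For $a\ne1$ we have $G_t(s_{j+1},a)=c_{j+1}\Lambda_t$, whereas
\[
G_t(s_{j+1},1)=\gamma U_t(s_j)\ge\gamma M_j\Lambda_t/\Lambda_{t_j}=c_{j+1}\Lambda_t+y_j\Lambda_t/\Lambda_{t_j}.
\]
At $t=t_j$ this gives
\begin{equation}\label{eq:chainprob}
\pi_{t_j}(1|s_{j+1})\le\sigma(y_j).
\end{equation}
For all $t\le t_j$, \eqref{eq:sandwich} gives $U_t(s_{j+1})\ge\min_aG_t(s_{j+1},a)=c_{j+1}\Lambda_t$. By \eqref{eq:chainprob}, the next step adds at least $\eta_{t_j}(1-\sigma(y_j))c_{j+1}$. Therefore $U_{t_j+1}(s_{j+1})\ge M_{j+1}$. Since $c_{j+1}\ge M_{j+1}/\Lambda_{t_j+1}$, this proves \eqref{eq:chainclaim} for $j+1$. The lemma follows from \eqref{eq:chainprob} with $j=J$.
\end{proof}

\subsection{Exploration at the Critical Rate}

When $\eta_t=\eta_0\gamma^{-t}$, the terms containing $\norm{U_k}$ cancel in the proof of Lemma~\ref{lem:upper}. The cancellation still bounds the total slack in the inequalities of that proof. The following lemma converts a bound on the slack into a bound on $U_k$, by comparing a step with the one that precedes it.

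\begin{lemma}\label{lem:twostep}
Let $w$ be separable, and suppose $h''$ exists and is positive and nonincreasing on $(0,1]$. For each $B>0$ there is $C=C(h,A,\gamma,B)$ with the following property. If $p=p(G)$, $p'=p(G+g)$ and $D(p',p)\le B$, then
\[
\inner g{p-p'}\le C\big[D(p',p)+D(p,p(G-\gamma g))\big].
\]
\end{lemma}

\begin{proof}
Denote the two divergences on the right by $D^+$ and $D^-$. Write $D^+=\sum_ad_a$, where $d_a=\int_{p_a}^{p'_a}(h'(x)-h'(p_a))\,dx$. Since $h''\ge h''(1)$,
\begin{equation}\label{eq:sc}
(p_a-p'_a)^2\le2D^+/h''(1)\qquad\text{for every }a.
\end{equation}
Choose $b$ with $p'_b\ge1/A$. If $p_b\le\frac1{2A}$, then $B\ge d_b\ge\frac1{2A}(h'(\frac1{2A})-h'(p_b))$. As $h'(0+)=-\infty$, there is $\kappa=\kappa(h,A,B)\in(0,\frac1{2A}]$ with $p_b\ge\kappa$. We bound each term of
\[
\textstyle\inner g{p-p'}=\sum_{a\ne b}(g_a-g_b)(p_a-p'_a).
\]

Suppose first that $p'_a\ge p_a$. The optimality conditions give $g_a-g_b=[h'(p_a)-h'(p'_a)]-[h'(p_b)-h'(p'_b)]$. Because $h'$ is concave, $(h'(p'_a)-h'(p_a))(p'_a-p_a)\le2d_a$. Also $|h'(p_b)-h'(p'_b)|\le h''(\kappa)|p_b-p'_b|$. By \eqref{eq:sc}, the term is at most $2(1+h''(\kappa)/h''(1))D^+$.

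Suppose next that $x:=p_a-p'_a>0$. For any $q\in\Delta_\cA$, \eqref{eq:identity} and the definition of $\Psi$ give $\Psi(G-\gamma g)\le\Psi(G)+D(q,p)-\gamma\inner gq$. By \eqref{eq:step}, $D^-=\Psi(G)-\Psi(G-\gamma g)-\gamma\inner gp$. Thus
\begin{equation}\label{eq:fy}
\gamma\inner g{q-p}\le D(q,p)+D^-.
\end{equation}
Take $q=p+\frac{\kappa x}2(\be_a-\be_b)$, which lies in the simplex and has $q_b\ge\kappa/2$. Monotonicity of $h''$ gives $d_a\ge h''(p_a)x^2/2$. Together with \eqref{eq:sc}, this yields
\[
D(q,p)\le\frac{\kappa^2x^2}8\big(h''(p_a)+h''(\kappa/2)\big)\le\frac{\kappa^2}4\Big(1+\frac{h''(\kappa/2)}{h''(1)}\Big)D^+.
\]
The left side of \eqref{eq:fy} is $\frac{\gamma\kappa}2(g_a-g_b)x$. So this term is also at most a constant multiple of $D^++D^-$.
\end{proof}

We can now state the transition.

\begin{theorem}\label{thm:growth}
Fix $A\ge2$ and $\gamma\in(0,1)$.
\begin{enumerate}[label=(\alph*),nosep]
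\item If $\mathfrak g<\beta$, then $\tau^*>0$ for every separable map with $R<\infty$.
\item If $\eta_t=\eta_0\gamma^{-t}$, then $\tau^*>0$ for every $\eta_0$ and every separable map with $R<\infty$ and $h''$ positive and nonincreasing.
\item If $\mathfrak g>\beta$, then for every mirror map, the stepsizes $\lambda\eta_t$ have $\tau^*=0$ for all sufficiently large $\lambda$.
\item If $\mathfrak g>\frac A{A-1}\beta$, then $\tau^*=0$ for every mirror map, without rescaling.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:upper}, with $r\in(\mathfrak g,\beta)$ and $\bar\eta$ large enough.

For (b), fix an MDP, an index $k\ge1$, and a state $s$ with $U_k(s)=\norm{U_k}=:U$. Put $g_t=\eta_t(Q^{\pi_t}(s,\cdot)-V^*(s)\one)$ for $t<k$, and $g_k=0$. Let $G_t=\sum_{i<t}g_i$ and $p_t=p(G_t)$. Then $U=\sum_{t<k}\inner{g_t}{p_t}$, and $\Psi(G_k)\le\gamma U+R$ by \eqref{eq:floor}. Since $Q^{\pi_t}$ is nonincreasing in $t$, we have $0\le\gamma g_{t+1}\le g_t$. Define the slack
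\[
\phi_t=\Psi(G_{t+1})-\Psi(G_t)-\gamma\inner{g_{t+1}}{p_{t+1}},\qquad0\le t<k.
\]
By \eqref{eq:step} and $\gamma g_{t+1}\le g_t$, we have $\phi_t\ge D(p_{t+1},p_t)$. For $t\ge1$ we have $G_{t-1}\le G_t-\gamma g_t$, so monotonicity of $\Psi$ and \eqref{eq:step} give $\phi_{t-1}\ge D(p_t,p(G_t-\gamma g_t))$. The total slack is
\[
\textstyle\sum_{t<k}\phi_t=\Psi(G_k)-\gamma U+\gamma\inner{g_0}{p_0}\le R+\eta_0H=:B.
\]
Lemma~\ref{lem:twostep} therefore gives $\inner{g_t}{p_t-p_{t+1}}\le C(\phi_t+\phi_{t-1})$ for $1\le t<k$. Using \eqref{eq:sandwich},
\[
\textstyle U-(\gamma U+R)\le U-\Psi(G_k)\le\sum_{t<k}\inner{g_t}{p_t-p_{t+1}}\le\eta_0H+2CB.
\]
So $\norm{U_k}\le(1+2C)HB$ for every $k$ and every MDP, and \eqref{eq:floor} proves (b).

For (c) and (d), choose $r\in(0,\mathfrak g)$ and $y\ge0$ such that
\[
\kappa:=\gamma\big(1+(1-\sigma(y))r\big)>1.
\]
In case (c) this is possible because $\sigma(y)\to0$. In case (d) we can take $y=0$. Let $1\le t_1<t_2<\cdots$ be indices with $\eta_t\ge r\Lambda_t$. Set $y_j=y$ in \eqref{eq:rec}, and put $M^*=\frac{\kappa y}{\gamma(\kappa-1)}\ge y/\gamma$. Whenever $M_j>M^*$, we have $y<\gamma M_j$ and
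\[
M_{j+1}-M^*\ge\kappa(M_j-y/\gamma)-M^*=\kappa(M_j-M^*).
\]
The condition $M_1>M^*$ is automatic when $y=0$. Otherwise it holds once the stepsizes are multiplied by a large $\lambda$, which leaves $\eta_t/\Lambda_t$ unchanged. Thus $M_j\to\infty$. Now apply Lemma~\ref{lem:chain} with the last parameter changed to $y_J=\gamma M_J/2$. This gives $\tau^*\le\sigma(\gamma M_J/2)$, which tends to zero as $J\to\infty$.
\end{proof}

\begin{corollary}\label{cor:geo}
For the KL and Tsallis divergences, the stepsizes $\eta_0\rho^t$ with $\rho\ge1$ inherently explore for every $\eta_0>0$ if and only if $\rho\le1/\gamma$. If $\rho\ge1/\gamma^2$, no mirror map inherently explores for any $\eta_0$. Moreover, if a mirror map and a schedule inherently explore, then as $\epsilon\to0$ exact PMD needs at least $\frac{\log(1/\epsilon)}{2\log(1/\gamma)}-\cO(1)$ updates to be $\epsilon$-optimal on every MDP.
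\end{corollary}

\begin{proof}
The first two claims follow from Theorem~\ref{thm:growth} and $\frac A{A-1}\beta\le2\beta<\gamma^{-2}-1$. The same inequalities show that $\tau^*>0$ implies $\Lambda_k=\cO(\gamma^{-2k})$. Consider a single state at which action $1$ is free and the others cost $\min\{1,1/\Lambda_k\}$. There $E_k\ge(1-\sigma(-1))\min\{1,1/\Lambda_k\}=\Omega(\gamma^{2k})$.
\end{proof}

\section{SPMD with Truncated On-policy Monte Carlo}

Sampling noise could conceivably rescue an action that exact PMD abandons. We show that both obstructions remain for the sampled method, and then that both limits can be reached. In the two lower bounds, $m_t\ge1$ and $n_t$ may depend on the MDP and on the history $\cF_t$ before iteration $t$.

\subsection{Lower Bound for Large Thresholds}

\begin{theorem}\label{thm:threshold}
For each $A$ and $\gamma$ there is a three-state MDP with positive transition probabilities, and a state $x$, with the following property. Run SPMD with any separable map, any $\cF_t$-measurable stepsizes $\eta_t>0$, and TOMC with $(1/A)$-sufficient trajectories and threshold
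\[
\tau=K\,\frac{(1-\gamma)\log(4A)}{\gamma(A-1)}\le\frac1A.
\]
Then, with probability at least $1-36/\sqrt K$, we have $V^{\pi_t}(x)-V^*(x)\ge1/2$ for every $t\ge0$.
\end{theorem}

\begin{proof}
We may assume $K>36^2$. Keep the states $u,v,x$ of Example~\ref{ex:trap}, and let the actions $a\ne1$ at $x$ cost $1$. With probability $1/(AH^2)$, replace each transition by a jump to a uniformly random state. We still have $V^*=0$.

\emph{Step 1: the noise is small relative to the value of $u$.} Let $b_t=1-\pi_t(1|u)$ and $Y_t=b_t/\beta$. Define $\bar Q_t(x,1)=Y_t$, $\bar Q_t(u,a)=Y_t$ for all $a$, and $\bar Q_t(x,a)=0$ for $a\ne1$. Let $N_t$ be the maximum of $|\hat Q_t-\bar Q_t|$ over the untruncated pairs at $u$ and $x$.

Couple $W_z$ with the return $W'_z$ of the MDP without jumps, so that the two paths agree until the first jump. Then $\EE|W_z-W'_z|\le\sum_ii\gamma^i/(AH^2)\le1/A$. For $z=(x,a)$ with $a\ne1$, we have $W'_z=1$. For the other $A+1$ pairs,
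\[
\textstyle W'_z=c(z)+Y_t+X_z,\qquad X_z=\sum_{i\ge1}\gamma^i(B_i-b_t),
\]
where the $B_i$ are independent Bernoulli$(b_t)$ variables. For $|\lambda|\le1$ we have $\EE e^{\lambda X_z}\le\exp(\lambda^2b_t\sum_{i\ge1}\gamma^{2i})\le e^{\lambda^2Y_t}$. Hence $\EE\max_z|X_z|\le\lambda^{-1}\log(4A)+\lambda Y_t$ for $\lambda\in(0,1]$.

Let $T_u$ and $T_x$ be the first iterations at which some action is truncated at $u$ and at $x$, respectively. For $t<T_u$ we have $Y_t\ge(A-1)\tau/\beta=K\log(4A)$. Choose $\lambda=\sqrt{\log(4A)/Y_t}$. The bias and the jumps contribute at most $2/A$ for each of the $2A$ pairs, and the immediate costs contribute at most $1$. By convexity, averaging over trajectories preserves the resulting bound, so
\begin{equation}\label{eq:noise}
\EE[N_t\mid\cF_t]\le5+2\sqrt{Y_t\log(4A)}\le3Y_t/\sqrt K\qquad\text{on }\{t<T_u\}.
\end{equation}

\emph{Step 2: a good event.} Let $y=\zeta(\tau)\ge0$ and $T=\inf\{t:\sum_{i\le t}\eta_iY_i>4y\}$, which may be infinite. Both $T$ and $T_u$ are stopping times for $\{\cF_t\}$. By \eqref{eq:noise}, the sum $\sum_{t<\min\{T,T_u\}}\eta_tN_t$ has mean at most $12y/\sqrt K$. Apply Markov's inequality to this sum, and conditionally to $N_T$. With probability at least $1-24/\sqrt K-12/\sqrt K$,
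\begin{equation}\label{eq:good}
\textstyle\sum_{t<\min\{T,T_u\}}\eta_tN_t\le y/2,\qquad\text{and}\qquad N_T\le Y_T/4\ \text{ if }T<T_u.
\end{equation}
(The sum is empty if $y=0$.) We work on this event.

\emph{Step 3: the optimal action at $x$ is truncated first.} For finite $t\le\min\{T,T_u\}$, the entries of $G_t(u,\cdot)$ differ by at most $y$. By Lemma~\ref{lem:sep}(a), every action at $u$ then has probability at least $\sigma(y)=\tau$. So nothing is truncated at $u$ at any finite $t\le T$. For such $t$, we have $Q^{\pi_t}(x,1)\ge Y_t-1/A\ge1$, and hence $V^{\pi_t}(x)\ge1$. This settles the case $T=\infty$.

Let $T<\infty$, so that $T<T_u$. For $t\le\min\{T,T_x\}$ and $a\ne1$, we have $G_t(x,a)\le y/2$, while all entries of $G_t$ are nonnegative. So such an action is not truncated. If $T_x\le T$, the action truncated at time $T_x$ is therefore action $1$. If $T_x>T$, then \eqref{eq:good} gives, for every $a\ne1$,
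\[
\textstyle G_{T+1}(x,1)-G_{T+1}(x,a)\ge\sum_{i\le T}\eta_iY_i-y-\frac12\eta_TY_T\ge\frac12\sum_{i\le T}\eta_iY_i-y>y.
\]
By Lemma~\ref{lem:sep}(b), action $1$ is then truncated at time $T+1$. Truncation is permanent, so in both cases $V^{\pi_t}(x)\ge1-\tau\ge1/2$ for all $t>T$.
\end{proof}

In view of Theorem~\ref{thm:threshold}, every threshold that succeeds with constant probability satisfies $1/\tau=\Omega(\gamma AH/\log A)$. No separable divergence can remove this factor from the trajectory length prescribed in \cite{LL}, even if only the best iterate is required to be good.

\subsection{Lower Bound for Supercritical Stepsizes}

\begin{theorem}\label{thm:super}
Let $w$ be separable with $R<\infty$, and let $\eta_t=\eta_0\rho^t$ with $\rho>1/\gamma$. Fix $\delta\in(0,1)$ and $0<\alpha<\log(\gamma\rho)/\log(1/\gamma)$. If $\eta_0$ is large enough, then for every sufficiently small $\epsilon$ there is an MDP with the following properties.
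\begin{enumerate}[label=(\alph*),nosep]
\item It has $\cO(\log(1/\epsilon))$ states, and every policy satisfies Assumption~\ref{ass:mix} with $\tmix$ and $1/\unu$ polylogarithmic in $1/\epsilon$.
\item Run SPMD with TOMC, with any threshold $\tau\ge0$ and $\epsilon$-sufficient trajectories. With probability at least $1-\delta$, either no iterate is $\epsilon$-optimal, or the first $\epsilon$-optimal iterate is preceded by a trajectory of length at least $(1-\gamma)\epsilon/\sigma(\epsilon^{-\alpha})$.
\end{enumerate}
For the KL divergence, this length is at least $(1-\gamma)\epsilon\exp(\epsilon^{-\alpha})$.
\end{theorem}

\begin{proof}
Choose $\lambda\in(1/\rho,\gamma)$ and $\kappa\in(0,1)$ with $\kappa\log(\lambda\rho)/\log(1/\lambda)>\alpha$. Define $\theta>0$ by $\gamma/\lambda=1+4\theta$, and set $J=\lfloor\kappa\log(1/\epsilon)/\log(1/\lambda)\rfloor$. Then
\begin{equation}\label{eq:J}
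\lambda^J\ge\epsilon^\kappa,\qquad\text{and}\qquad\epsilon^\alpha(\lambda\rho)^J\to\infty\ \text{ as }\epsilon\to0.
\end{equation}
Let $I\ge J$ be the least integer with $\gamma^IH\le\theta\lambda^J$, so that $I=\cO(J)$.

\emph{Step 1: the MDP.} The states are $s_j$ for $-I\le j\le J$. At $s_j$ with $j\ge1$, action $1$ is free and leads to $s_{j-1}$, while the other actions cost $\lambda^j$ and lead to $s_0$. At $s_j$ with $j\le0$, all actions are free. They lead to $s_{j-1}$ if $j>-I$, and to a uniformly random state if $j=-I$. Thus $V^*=0$.

Let $N=|\cS|\le2I+1$. Every policy reaches $s_{-I}$ within $N-1$ steps. From there, each return time in $\{1,\dots,I+1\}$ has probability at least $1/N$. Using at most two returns, the chain is at $s_{-I}$ at time $N$ with probability at least $N^{-2}$. So every entry of $P_\pi^{N+1}$ is at least $N^{-3}$, which proves (a).

For small $\epsilon$ we have $\lambda^J/2\ge2\epsilon$. A policy with $\pi(1|s_j)\le1/2$ for some $j\ge1$ is then not $\epsilon$-optimal.

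\emph{Step 2: misleading estimates.} An untruncated action $a\ne1$ at $s_j$, $j\ge1$, always has $\hat Q_t(s_j,a)\le(1+\theta)\lambda^j$. Call $(t,j)$ \emph{misleading} if $\hat Q_t(s_j,1)\ge(1+2\theta)\lambda^j$.

Suppose $(i,j)$ is misleading for all $i<t$, and let $t'$ be the first time an action at $s_j$ is truncated. For $i\le\min\{t,t'\}$, action $1$ trails every other action by at least $\theta\lambda^j\Lambda_i$. So it has the smallest probability, and by Lemma~\ref{lem:sep}(b),
\begin{equation}\label{eq:misled}
\pi_i(1|s_j)\le\sigma(\theta\lambda^j\Lambda_i)\le1/2.
\end{equation}
If $t'\le t$, action $1$ is truncated at time $t'$. Then $\pi_i(1|s_j)\le1/2$ for all $i\ge0$, and no iterate is $\epsilon$-optimal.

Next we bound the chance of an estimate that is not misleading. Since $\lambda<\gamma$, we have $W_{(s_j,1)}\ge\gamma\lambda^{j-1}=(1+4\theta)\lambda^j$, unless the path takes action $1$ at each of $s_{j-1},\dots,s_1$. Let $F$ be the fraction of trajectories in which this exception occurs, and let $B$ be the average of $W_{(s_j,1)}-\hat W_{(s_j,1)}$. If $(s_j,1)$ is untruncated, then $\hat Q_t(s_j,1)\ge(1+4\theta)\lambda^j(1-F)-B$. Markov's inequality for $F$ and for $B$ gives
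\begin{equation}\label{eq:mislead}
\PP\big((t,j)\text{ is not misleading}\mid\cF_t\big)\le\frac{1+4\theta}\theta\prod_{1\le i<j}\pi_t(1|s_i)+\frac{\epsilon^{1-\kappa}}\theta.
\end{equation}

\emph{Step 3: correct information advances one state per iteration.} Fix an integer $d\ge1$, and let $t^*=J-d-1$. Let $\Omega_t$ be the event that $(i,j)$ is misleading for all $i<t$ and $i+d<j\le J$. On $\Omega_t$, Step 2 applies to every $j\ge t+d$. Let $\Omega'_t\subseteq\Omega_t$ be the event that, in addition, none of these states has a truncated action at time $t$. On $\Omega_t\setminus\Omega'_t$, no iterate is ever $\epsilon$-optimal.

On $\Omega'_t$ and for $j>t+d$, the product in \eqref{eq:mislead} is at most $q_t2^{-(j-t-d-1)}$. Here $q_0=2^{-d}$, because $\pi_0$ is uniform. For $t\ge1$, by \eqref{eq:misled} and Lemma~\ref{lem:sep}(d), we may take
\[
q_t=\sigma(\theta\lambda^{t+d}\Lambda_t)\le\frac{R\rho}{\theta\eta_0\lambda^d}(\lambda\rho)^{-t}.
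\]
Summing \eqref{eq:mislead} over $j$ and $t$,
\[
\sum_{t<t^*}\PP(\Omega'_t\setminus\Omega_{t+1})\le\frac{2(1+4\theta)}\theta\sum_{t\ge0}q_t+\frac{J^2\epsilon^{1-\kappa}}\theta.
\]
This is at most $\delta$ if we first take $d$ large, then $\eta_0$ large, and then $\epsilon$ small. So with probability at least $1-\delta$, either no iterate is $\epsilon$-optimal or $\Omega'_{t^*}$ holds.

\emph{Step 4: a long trajectory.} On $\Omega'_{t^*}$, \eqref{eq:misled} holds at $s_{J-1}$ and $s_J$ for all $i\le t^*$. Hence none of $\pi_0,\dots,\pi_{t^*}$ is $\epsilon$-optimal. The pair $z=(s_J,1)$ is untruncated, and $Q^{\pi_{t^*}}(z)\ge\gamma\lambda^{J-1}/2\ge2\epsilon$. Sufficiency then forces
\[
\epsilon\le\EE[\hat W_z\mid\cF_{t^*}]\le H\,n_{t^*}\,\pi_{t^*}(1|s_J).
\]
By \eqref{eq:J}, $\theta\lambda^J\Lambda_{t^*}\ge\theta\eta_0\rho^{-d-2}(\lambda\rho)^J\ge\epsilon^{-\alpha}$ for small $\epsilon$. So $\pi_{t^*}(1|s_J)\le\sigma(\epsilon^{-\alpha})$, which proves (b). For KL, $1/\sigma(y)=1+(A-1)e^y$.
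\end{proof}

For $\rho=1/\gamma^2$, every $\alpha<1$ is allowed. The method of the next subsection solves the same MDPs with $\tilde{\cO}(1/\epsilon^2)$ samples.

\subsection{Attaining Both Limits}\label{sec:attain}

Let $\ell=\log(2A)$, and choose
\begin{equation}\label{eq:design}
\tau=\frac1{128AH},\qquad h(x)=x\log x+\frac{32H\ell}\tau(2\tau-x)_+^2,\qquad\eta_t=\frac{\rho^t}H,\qquad\rho=1+\frac1{2H}.
\end{equation}
For $\gamma\ge1/2$, the threshold is within a constant factor of $\tau_{\max}$, and $\rho-1$ is within a constant factor of $\beta$. The update \eqref{eq:update} reduces to finding the root of one monotone scalar equation. Direct calculation gives
\begin{equation}\label{eq:facts}
R\le2\ell,\qquad\zeta(\tau)\ge64H\ell,\qquad1-\gamma\rho\ge\frac1{2H},\qquad\Lambda_t=2(\rho^t-1)\le2H\eta_t.
\end{equation}

Linear convergence relies on the values being nearly monotone, and truncation could break this by removing an action that is good under the current policy. The main step of the next proof shows that this does not happen.

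\begin{lemma}\label{lem:det}
Run SPMD with \eqref{eq:design} for $k\ge H$ iterations. Suppose that, for every $t<k$, $\hat Q_t=H$ on the truncated pairs and $|\hat Q_t-Q^{\pi_t}|\le1/(k\eta_t)$ on the others. Then for every $j\le k$:
\begin{enumerate}[label=(\roman*),nosep]
\item no optimal action is truncated at iteration $j$;
\item $\Lambda_{j+1}\norm{E_j}\le16H\ell$;
\item $\pi_j(a|s)\le\exp(144H\ell-\Lambda_j\Delta(s,a))$ for all $(s,a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove these claims by induction on $j$, together with the following one for $j<k$:
\begin{equation}\label{eq:nearmono}
\inner{Q^{\pi_j}(s,\cdot)}{\pi_{j+1}(\cdot|s)-\pi_j(\cdot|s)}\le\xi_j:=\frac1{2k^2\eta_j}\qquad\text{for all }s.
\end{equation}
On every pair, truncated or not, $\hat Q_t\ge Q^{\pi_t}-1/(k\eta_t)$. So for $t\le k$,
\begin{align}
G_t(s,a)&\ge\Lambda_t\Delta(s,a)-1&&\text{for every pair,}\label{eq:Glow}\\
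G_t(s,a)&\le\Lambda_t\Delta(s,a)+\gamma\norm{U_t}+1&&\text{for pairs untruncated before iteration }t.\label{eq:Gup}
\end{align}
Assume that (i) and \eqref{eq:nearmono} hold at all iterations before $j$.

\emph{Step 1: claims (i)--(iii).} Apply Lemma~\ref{lem:pd}, then \eqref{eq:sandwich}, and then \eqref{eq:Gup} for an optimal action. This gives
\[
\textstyle L_j(s)\le\Psi(G_j(s,\cdot))+1+H\sum_{t<j}\eta_t\xi_t\le\gamma\norm{U_j}+R+\frac52\le\gamma\norm{U_j}+4\ell.
\]
Since $U_{j+1}=\eta_0E_0+\rho L_j$ and $\rho\le3/2$, we get $\norm{U_{j+1}}\le7\ell+\gamma\rho\norm{U_{j+1}}$. Thus $\norm{U_{j+1}}\le14H\ell$.

Lemma~\ref{lem:pd} also gives $E_j\le E_t+H\sum_{t\le i<j}\xi_i$ for $t\le j$. Multiply by $\eta_t$, sum over $t$, and use $\Lambda_{i+1}\le3H\eta_i$:
\[
\textstyle\Lambda_{j+1}E_j\le U_{j+1}+H\sum_{i<j}\Lambda_{i+1}\xi_i\le14H\ell+\frac{3H^2}{2k}\le16H\ell.
\]
This is (ii). For an optimal action $a^*$ and any action $a$, \eqref{eq:Glow} and \eqref{eq:Gup} give
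\begin{equation}\label{eq:lag}
G_j(s,a^*)-G_j(s,a)\le16H\ell-\Lambda_j\Delta(s,a).
\end{equation}
The right side is below $\zeta(\tau)$, so Lemma~\ref{lem:sep}(a) gives (i). The left side of \eqref{eq:lag} equals $h'(\pi_j(a|s))-h'(\pi_j(a^*|s))$. Since $1+\log x-128H\ell\le h'(x)\le1$, claim (iii) follows.

\emph{Step 2: claim \eqref{eq:nearmono}.} Let $j<k$ and fix $s$. Write $p$, $p'$, $Q$ and $\hat Q$ for $\pi_j$, $\pi_{j+1}$, $Q^{\pi_j}$ and $\hat Q_j$ at $s$. There is a multiplier $\mu$ with
\begin{equation}\label{eq:mult}
h'(p'_a)-h'(p_a)=\eta_j(\mu-\hat Q_a)\qquad\text{for all }a.
\end{equation}
By Markov's inequality, the actions with $Q_b-V^*(s)\le2E_j(s)$ have total probability at least $1/2$. One of them has $p_b\ge1/(2A)\ge2\tau$. It is untruncated and satisfies $h'(p'_b)-h'(p_b)\le\log(1/p_b)\le\ell$. By (ii) and \eqref{eq:facts},
\[
\Lambda_j(\mu-V^*(s))\le2\Lambda_jE_j(s)+(\ell+1)\Lambda_j/\eta_j\le36H\ell.
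\]

Suppose $a$ is truncated at iteration $j$, and was first truncated at iteration $i\le j$. By Lemma~\ref{lem:sep}(a), \eqref{eq:Glow} and \eqref{eq:Gup},
\[
64H\ell\le\zeta(\tau)<G_i(s,a)-\min_{a'}G_i(s,a')\le\Lambda_j\Delta(s,a)+16H\ell.
\]
Hence $\hat Q_a\ge Q_a\ge V^*(s)+\Delta(s,a)\ge\mu$. Then $p'_a\le p_a$ by \eqref{eq:mult}, and so $(Q_a-\mu)(p'_a-p_a)\le0$.

For an untruncated action, we use \eqref{eq:mult} and the inequality $(h'(x')-h'(x))(x'-x)\ge(x'-x)^2/\max\{x,x'\}$, which holds for the entropy term alone. They give
\[
\eta_j(Q_a-\mu)(p'_a-p_a)\le\frac{|p'_a-p_a|}k-\frac{(p'_a-p_a)^2}{\max\{p_a,p'_a\}}\le\frac{p_a+p'_a}{4k^2}.
\]
Summing over all actions proves \eqref{eq:nearmono} and completes the induction.
\end{proof}

The required accuracy comes from the next lemma, whose proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:omc}
Let $\pi$ satisfy the conditions of Assumption~\ref{ass:mix}, and let $\varepsilon,\delta\in(0,1]$ and $\tau>0$. Take
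\[
m=\Big\lceil\frac{24H\min\{H,\tmix\}}{\varepsilon^2}\log\frac{4|\cZ|}\delta\Big\rceil,\qquad
n=\Big(\tmix+\Big\lceil\frac{1/\tau+2\tmix}\unu\Big\rceil\Big)\Big\lceil4\log\frac{2m|\cZ|}\delta\Big\rceil+\Big\lceil H\log\frac{2H}\varepsilon\Big\rceil.
\]
With probability at least $1-\delta$, TOMC with $m$ trajectories of length $n$ has error at most $\varepsilon$ on every untruncated pair.
\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass:mix} holds, and let $\epsilon,\delta\in(0,1)$. Let $k$ be the least integer with $\rho^k\ge1+8H\ell/\epsilon$, so that $k=\cO(H\log(H\ell/\epsilon))$. Run $k$ iterations of SPMD with TOMC and \eqref{eq:design}. At iteration $t$, take $(m_t,n_t)$ from Lemma~\ref{lem:omc} with accuracy $1/(k\eta_t)$ and failure probability $\delta/k$. The total number of samples is
\[
\tilde{\cO}\Big(\frac{A\,\tmix}{\unu\,(1-\gamma)^5\,\epsilon^2}\Big).
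\]
With probability at least $1-2\delta$, the following all hold.
\begin{enumerate}[label=(\alph*),nosep]
\item The last iterate $\pi_k$ is $\epsilon$-optimal.
\item Every optimal action has probability at least $(1-\gamma)/(128A)$ at every iteration.
\item No pair with gap $\Delta>0$ is taken after the first $\tilde{\cO}\big(A\tmix/(\unu(1-\gamma)^5\Delta^2)\big)$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\frac1{3H}\le\log\rho\le\frac1{2H}$, we have $H\le k=\cO(H\log(H\ell/\epsilon))$. By Lemma~\ref{lem:omc} and a union bound, the hypothesis of Lemma~\ref{lem:det} holds with probability at least $1-\delta$. That lemma gives (b). It also gives (a), because $\Lambda_{k+1}\ge16H\ell/\epsilon$.

We have $m_t=\tilde{\cO}(H^3\min\{H,\tmix\}\eta_t^2)$ and $n_t=\tilde{\cO}((AH+\tmix)/\unu)$. Also $\min\{H,\tmix\}(AH+\tmix)\le2AH\tmix$ and $\sum_{t\le j}\eta_t^2\le3H\eta_j^2$. Therefore
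\begin{equation}\label{eq:count}
\textstyle\sum_{t\le j}m_tn_t=\tilde{\cO}\big(AH^5\tmix\,\eta_j^2/\unu\big).
\end{equation}
As $\eta_{k-1}\le9\ell/\epsilon$, this proves the bound on the total number $N$ of samples.

Finally, with probability at least $1-\delta$, none of the $N$ sampled actions has probability at most $\delta/(AN)$ at the time it is drawn. By Lemma~\ref{lem:det}(iii), a pair with gap $\Delta$ can then be taken only while $\Lambda_j\Delta\le144H\ell+\log(AN/\delta)$. Since $\Delta\le H$, such iterations have $\eta_j=1/H+\Lambda_j/(2H)=\tilde{\cO}(1/\Delta)$. Claim (c) follows from \eqref{eq:count}.
\end{proof}

Theorem~\ref{thm:upper} improves the best TOMC bound of \cite{LL} by a factor of $A^{3/2}H^3$, under the same assumption. Compared with \cite{JuL}, it lowers the exponent of $A$ to one and needs exponentially fewer updates as a function of $1/\epsilon$. On the other hand, the method of \cite{JuL} assumes less about the states and does not need to know $\tmix$ or $\unu$. For $\gamma\ge1/2$ and $\epsilon\to0$, the number of updates has the order of the lower bound in Corollary~\ref{cor:geo}.

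\section{Concluding Remarks}

Inherent exploration has two limits that no mirror map removes. The guaranteed probability of an optimal action is at most $(1-\gamma)/(\gamma(A-1))$, and geometric stepsizes explore at every scale only up to the rate $\gamma^{-t}$. Both limits constrain the sampled TOMC method, and one choice of divergence and stepsizes reaches both up to constant factors.

Our lower bounds concern PMD and TOMC. They are not information-theoretic, and we do not claim that the total sample complexity in Theorem~\ref{thm:upper} is optimal. Indeed, the in-expectation bound for the value-based operator of \cite{LL} can be smaller by a factor of $H$. The sampled lower bounds assume a separable map, and trajectories long enough to evaluate the untruncated actions. Two gaps remain. We have not determined which small initial stepsizes explore when $\beta<\mathfrak g\le\frac A{A-1}\beta$. We also do not know whether the factor $\log A$ in Theorem~\ref{thm:threshold} can be removed for arbitrary batch sizes.

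\appendix
\section{Supplementary Proof}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:omc}]
Write $T=\tmix$ and $\nu=\nu^\pi$. Assumption~\ref{ass:mix} gives $P_\pi^T(s,\cdot)\ge\nu/2$ for every $s$. So two copies of the state chain can be coupled to agree at time $i$ with probability at least $1-2^{-\lfloor i/T\rfloor}$. Since $\sum_{i\ge0}2^{-\lfloor i/T\rfloor}=2T$, for every $n_0$ and $s$ we have
\begin{equation}\label{eq:coupling}
\max_{s'}V^\pi(s')-\min_{s'}V^\pi(s')\le2T,\qquad\sum_{i<n_0}\max_{s'}P_\pi^i(s',s)\le n_0\nu(s)+2T.
\end{equation}

\emph{Hitting times.} Fix $z=(s,a)$ with $q=\pi(a|s)\ge\tau$, and let $n_0=\lceil(1/\tau+2T)/\unu\rceil$. Starting from $\nu$, let $X$ count the visits to $z$ in $n_0$ steps. Then $\EE X=n_0\nu(s)q\ge1+2qT$. By the strong Markov property and \eqref{eq:coupling},
\[
\EE[X\mid X\ge1]\le1+q(n_0\nu(s)+2T)\le2\,\EE X.
\]
Hence $\PP(X\ge1)\ge1/2$. From an arbitrary state, $z$ is therefore visited within $T+n_0$ steps with probability at least $1/4$.

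Repeat this over $\lceil4\log(2m|\cZ|/\delta)\rceil$ blocks and take a union bound. With probability at least $1-\delta/2$, every trajectory visits every untruncated pair at least $H\log(2H/\varepsilon)$ steps before its end. On this event, $0\le W_z-\hat W_z\le\varepsilon/2$ for all these trajectories and pairs.

\emph{Concentration.} Conditionally on the earlier trajectories and their continuations, $W_z$ has the law of the return from $z$. So its $m$ copies are independent and have mean $Q^\pi(z)$. We claim that they are sub-Gaussian with variance proxy $v=3H\min\{H,T\}$. If $T>H$, this is Hoeffding's lemma, since $W_z\in[0,H]$.

Let $T\le H$, start a path at $z$, and let $S_i$ be its state at time $i$. The sequence
\[
\textstyle X_0=Q^\pi(z),\qquad X_j=\sum_{i<jT}\gamma^ic(Z_i)+\gamma^{jT}V^\pi(S_{jT})\quad(j\ge1)
\]
is a martingale that converges to $W_z$. By \eqref{eq:coupling}, given the past, $X_{j+1}$ lies in an interval of length $3T\gamma^{jT}$. Hoeffding's lemma, applied to each increment, gives the variance proxy $9T^2/(4(1-\gamma^{2T}))$. This is at most $3HT$, because $1-\gamma^{2T}\ge1-e^{-2T/H}\ge3T/(4H)$.

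The average of the $m$ copies therefore deviates from $Q^\pi(z)$ by more than $\varepsilon/2$ with probability at most $2\exp(-m\varepsilon^2/(8v))\le\delta/(2|\cZ|)$. A union bound over the pairs, combined with the hitting-time event, completes the proof.
\end{proof}

\end{document}
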